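# Split-and-Sandwich: A Linear-Time Additive Approximation Scheme for Randomly Perturbed Nonconvex Bilevel Problems on Bounded-Degree Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an approximation scheme, Split-and-Sandwich, for bilevel problems whose variables sit on the $N$ sites of a bounded-degree network. Both objectives are sums of bounded Lipschitz local terms and may be nonconvex. The inner problem may have regular local constraints of packing type, and the outer problem has bound constraints only. The follower is exactly and globally optimal. The inner objective is perturbed by independent Gaussian noise of size $\sigma$, in local directions that span the dependence of the outer objective on the inner variables. The leader sees the noise.

On planar networks, for fixed $\varepsilon,\sigma>0$, the algorithm runs in expected time linear in $N$. It returns a decision and rigorous bounds on the optimal value of the perturbed problem, with expected gap at most $\varepsilon N$. The same holds on all networks supplied with separators of exponent $\alpha\le 1/2$.

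In this model the exponent is sharp. For small fixed $\varepsilon$ and $\sigma$, the task is $\Sigma_2^p$-hard under randomized reductions for every $\alpha>1/2$, and on three-dimensional grids. Without noise it is hard on planar grids. At $\alpha=1/2$ our running time is triply exponential in $\sigma^{-2}$, and this is necessary under the randomized exponential time hypothesis.

## 1 Introduction

Many hierarchical decisions are spread over a map. A regulator sets a charge in each district of a region, and an operator then plans all of its sites at once, in its own interest. Each cost involves only a few neighbouring sites, so it is tempting to cut the map into pieces and treat them separately. With one decision maker this works [1]. With two it can fail completely. The operator may be almost indifferent between two plans that differ everywhere, and the few costs neglected along the cuts then decide which plan the regulator gets.

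We consider the optimistic bilevel problem

$$
F^*=\inf_{x\in X,\;y\in O(x)}\ \sum_{v\in V}F_v(x,y),\qquad
O(x)=\arg\min_{y\in Y}\Big\{\sum_{v\in V}f^\xi_v(x,y)\ \text{ s.t. }\ g_v(x,y)\le0,\ v\in V\Big\}. \tag{1}
$$

Here $V$ is the set of the $N$ sites of a network, $X$ and $Y$ are boxes, and a function with index $v$ involves only the variables at $v$ and its neighbours. The superscript $\xi$ denotes a small random perturbation, as in smoothed analysis [2]. It is drawn before either player moves.

Bilevel problems with a nonconvex inner problem are addressed by the algorithm of Mitsos et al. [3] and by the Branch-and-Sandwich algorithm of Kleniati and Adjiman [4]. These methods are designed for general constraints, but they come with no polynomial bound on the work. The test problems in [4] have at most five variables per level, and larger problems are left for future study. Both methods also accept a slightly suboptimal follower, which can lead far from the true solution [5].

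The obstacles are substantial. Polynomial bilevel programming is $\Sigma_2^p$-hard [6], and perturbation cannot in general make the inner problem regular for every $x$ [7]. Sparsity is known to help in single-level nonconvex optimization [1, 8]. We know of no corresponding approximation scheme for general network problems with conflicting objectives and an exactly optimal nonconvex follower.

In this work we give such a scheme and locate its limit. Say that a network has *separator exponent* $\alpha$ if, for every $r$, deleting $O(Nr^{\alpha-1})$ sites leaves components of at most $r$ sites. We assume bounded degree, bounded Lipschitz data, regular inner constraints of packing type, and Gaussian noise that covers the outer objective (Assumptions 2.1–2.4). One example is an outer objective that is linear in $y$, with a random linear term added to the inner objective. Our results are the following.

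- **For $\alpha\le1/2$**, problem (1) can be solved to a certified additive error of expectation at most $\varepsilon N$, in expected time linear in $N$ for fixed $\varepsilon$ and $\sigma$. This includes planar networks and networks of bounded treewidth. The guarantee holds for every exact response of the follower to the decision returned.
- **For every $\alpha>1/2$**, and on three-dimensional grids, the same task is $\Sigma_2^p$-hard under randomized reductions when $\varepsilon$ and $\sigma$ are small constants. With $\sigma=0$ it is hard on planar grids.
- **At $\alpha=1/2$** and fixed $\varepsilon$, the time per site is $\exp\exp\exp(O(\sigma^{-2}))$. For small $\varepsilon$, the $O$ cannot be replaced by $o$ on this class of networks unless the randomized exponential time hypothesis fails.

From [4] we take the principle of converting bounds on the inner optimal value into bounds on the outer one, inside a single tree whose subproblems do not grow. Our tree splits the *set of variables* instead of their ranges.

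The reason that the bounds meet comes from statistical physics. On a block of $r$ sites the noise has size $\sigma\sqrt r$, while the influence of the rest of the network has size $r^\alpha$. This comparison is due to Imry and Ma [9], and Aizenman and Wehr [10] settled its borderline case for spin systems. Our multiscale argument follows the plan of Dario, Harel and Peled [11].

Those works concern a single minimizer and use convexity of the free energy. Here a leader sees the noise and then chooses among a continuum of inner problems. We replace convexity by an inequality that survives this choice. It uses the device, going back to Molodtsov [12] (see also [13]), of adding a multiple of the outer objective to the inner one. Optimization over nearly optimal responses is also classical; see, e.g., [14].

Sect. 2 sets out the model and the difficulties. Sect. 3 develops the bounds on one block, and Sect. 4 the branching scheme. The algorithm and the main theorem are in Sect. 5, the hardness results in Sect. 6, and conclusions in Sect. 7. Appendices A, B and C complete the proofs of Sect. 3, 5 and 6, respectively.

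## 2 Background Theory

### 2.1 Definitions, notations and properties

The network is a graph $\Gamma$ on $V$ with $|V|=N$ and maximum degree at most $\Delta$. For $A\subseteq V$, let $B(A)$ consist of $A$ and its neighbours. Write $B(v)=B(\{v\})$ and $D=(\Delta+1)^3$.

Site $v$ carries outer variables $x_v\in[0,1]^n$ and inner variables $y_v\in[0,1]^m$, and $X$, $Y$ are the products of these boxes. A function is *local at $v$* if it depends only on the variables of the sites in $B(v)$. Distances between variable vectors are measured in the maximum norm, and $|\cdot|$ denotes Euclidean norm or cardinality. We write $F=\sum_vF_v$ and $f^\xi=\sum_v f_v^\xi$.

**Definition 2.1** (Fragmentable network). *Let $0\le\alpha<1$ and $K\ge1$. The network is $(\alpha,K)$-fragmentable if, for every integer $r\ge1$, there is a set $S_r\subseteq V$ with $|S_r|\le KNr^{\alpha-1}$ whose deletion leaves components of at most $r$ sites.*

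Networks of bounded treewidth have $\alpha=0$. Planar networks have $\alpha=1/2$ [1], and $S_r$ can then be found in linear time [15]. Networks excluding a fixed minor also have $\alpha=1/2$ [16]. The $d$-dimensional grid has $\alpha=1-1/d$.

### 2.2 Perturbed bilevel problems on networks

The inner terms in (1) are

$$
f_v^\xi=f_v+\sigma\langle\xi_v,\varphi_v\rangle ,
$$

where the $\xi_v$ are independent standard Gaussian vectors in $\mathbb R^q$. The functions $F_v,f_v,g_v,\varphi_v$ are deterministic and otherwise arbitrary, subject to the assumptions below. Fix $L\ge1$.

**Assumption 2.1.** *The functions $F_v,f_v,g_v,\varphi_v$ are local at $v$ and $L$-Lipschitz. Moreover, $0\le F_v\le1$, $0\le f_v\le 1$ and $|\varphi_v|\le1$.*

**Assumption 2.2.** *Each $g_v$ is real-valued and nondecreasing in every component of $y$. For $\eta\ge0$,*

$$
g_v(x,y)\le\eta\ \Longrightarrow\ g_v\big(x,(y-L\eta\mathbf 1)_+\big)\le0 .
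$$

**Assumption 2.3.** *For each $v$ there is $c_v\in\mathbb R^q$, with $|c_v|\le1$, such that $F_v-\langle c_v,\varphi_v\rangle$ does not depend on $y$.*

**Assumption 2.4.** *The network is $(\alpha,K)$-fragmentable, and the sets $S_r$ requested by the algorithm are supplied.*

No convexity or differentiability is required.

**Remark 2.1.** Assumption 2.2 implies $g_v(x,0)\le0$, so $O(x)$ is never empty. It holds for $g_v\equiv0$. It also holds for local capacity constraints $\langle a,y\rangle\le b(x)$, where $b\ge0$ and each coefficient of $a$ is zero or at least $1/L$. Several constraints at one site can be replaced by their maximum.

**Remark 2.2.** After scaling by constants, Assumption 2.3 covers two standard noise models. In the first, $F$ is a linear function of $y$ plus a function of $x$, and the follower's linear cost coefficients are perturbed. In the second, the $F_v$ are polynomials of bounded degree, and the coefficients in $f_v$ of all local monomials up to that degree are perturbed. For general $F_v$ one may take $\varphi_v=F_v$.

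Constants in $O(\cdot)$ depend only on $\Delta,n,m,q,L,K,\alpha$. An *operation* is an arithmetic step, a comparison, or an evaluation of a local function. We put

$$
\omega_v=1+2\sigma|\xi_v| .
$$

Then $f^\xi_v$ has oscillation at most $\omega_v$ and is $L\omega_v$-Lipschitz. For $\sigma\le1$ we have $\mathbb E\,\omega_v\le3\sqrt q$.

### 2.3 Challenges

Let $\chi(s,s')=s+s'-2ss'$. On $[0,1]^2$ this function is nonnegative and vanishes only at $(0,0)$ and $(1,1)$.

**Example 2.1.** On a connected network, take $\sigma=0$, $F=\sum_vy_v$, and the inner objective $\sum_{uv}\chi(y_u,y_v)+\eta\,y_{v_0}$, where the sum is over the edges. Then $F^*=0$ if $\eta>0$, and $F^*=N$ if $\eta<0$.

The first challenge is therefore that an arbitrarily small change in one term may change $F^*$ by $N$. The second is that noise does not obviously remove this effect. If the inner objective contains the terms $x_vy_v$, the leader can offset most of the noise. We therefore cannot fix $x$ and then average over $\xi$. Instead we show that *some* nearly optimal decision is insensitive to the cuts.

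## 3 Bounding Scheme: A Single Block

### 3.1 Inner problem bounding scheme

A *block* is a nonempty set $A\subseteq V$, not necessarily connected. Its *interior*, *rim* and *collar* are

$$
A^\circ=\{v:B(v)\subseteq A\},\qquad \partial A=B(A)\setminus A^\circ,\qquad C(A)=B(B(\partial A)).
$$

Both $A$ and $C(A)$ lie in $A^+=B(B(B(A)))$, and $|A^+|\le D|A|$.

The functions $F_A=\sum_{v\in A^\circ}F_v$ and $f_A=\sum_{v\in A^\circ}f_v^\xi$ depend only on the variables of $A$. In those variables, define

$$
Y_A(x)=\{y:\ g_v(x,y)\le0\ \text{ for } v\in A^\circ\},\qquad w_A(x)=\min_{y\in Y_A(x)}f_A(x,y),
$$

$$
O_A^\beta(x)=\{y\in Y_A(x):\ f_A(x,y)\le w_A(x)+\beta\}.
$$

The influence of the rest of the network is bounded by one number,

$$
\beta_A=\sum_{v\in C(A)}\omega_v .
$$

**Lemma 3.1.** *If $y\in O(x)$, then the restrictions to $A$ satisfy $y_A\in O_A^{\beta_A}(x_A)$.*

*Proof.* Clearly $y_A\in Y_A(x_A)$. Let $z$ attain $w_A(x_A)$. Define $y'$ to be $0$ on $B(\partial A)$, equal to $z$ on the rest of $A$, and equal to $y$ elsewhere.

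The point $y'$ is feasible. If $v\in\partial A$, then $y'=0$ on $B(v)$. If $v\in A^\circ$, then $y'\le z$ on $B(v)$. For all other $v$, we have $y'\le y$ on $B(v)$.

Suppose $v\notin C(A)$. Then on $B(v)$ the point $y'$ equals $z$ if $v\in A^\circ$, and equals $y$ otherwise. For $v\in C(A)$, the corresponding replacement changes $f_v^\xi$ by at most $\omega_v$. Hence

$$
0\le f^\xi(x,y')-f^\xi(x,y)\le f_A(x_A,z)-f_A(x_A,y_A)+\beta_A .\qquad\square
$$

### 3.2 Overall problem bounding scheme

The lower and upper bounding problems of the block are

$$
\underline F_A(\beta)=\inf_x\ \min_{y\in O_A^\beta(x)}F_A(x,y), \tag{LB}
$$

$$
\overline F_A(\beta)=\inf_x\ \max_{y\in O_A^\beta(x)}F_A(x,y). \tag{UB}
$$

They need only be solved approximately.

**Lemma 3.2.** *Let $\gamma,\sigma\in(0,1]$. From the data on $A^+$ one can compute a block decision $\hat x_A$ and numbers $\ell_A\le u_A$ such that*

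$$
\underline F_A(\beta_A+\gamma)-\gamma\le\ell_A\le\underline F_A(\beta_A), \tag{2}
$$

$$
\max_{y\in O_A^{\beta_A}(\hat x_A)}F_A(\hat x_A,y)\le u_A\le\overline F_A(\beta_A+\gamma)+\gamma. \tag{3}
$$

*The expected number of operations is $(2|A|/\gamma)^{O(|A|)}$.*

*Proof.* See Appendix A. $\square$

## 4 Branching Scheme & Bounding on Subnetworks

### 4.1 Subdivision process

Let $r_1<\dots<r_J\le N$ be integers with $r_{j+1}\ge4r_j$. We construct nested partitions $\mathcal P_J,\dots,\mathcal P_1$ of $V$.

**Definition 4.1** (Subdivision). *Start from $\mathcal P_{J+1}=\{V\}$. To obtain $\mathcal P_j$, treat each block of $\mathcal P_{j+1}$ as follows.*

1. *Intersect it with the components of $\Gamma-S_{r_j}$ and with the singletons of $S_{r_j}$. This gives pieces of at most $r_j$ sites.*
2. *Collect pieces into a group until the group has at least $r_j$ sites, and then start a new group. Add any remainder to the last complete group.*

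*The groups are the children of the block.*

Every $A\in\mathcal P_j$ with $j\le J$ satisfies $r_j\le|A|<3r_j$. Each level takes $O(N)$ operations.

**Lemma 4.1.** *Let $\alpha\le1/2$, $\sigma\le1$ and $K_1=24\sqrt q\,DK$. For $j\le J$,*

$$
\sum_{A\in\mathcal P_j}|C(A)|\ \le\ \sum_{A\in\mathcal P_j}\mathbb E\,\beta_A\ \le\ K_1Nr_j^{\alpha-1}.
$$

*Proof.* Every edge between two blocks of $\mathcal P_j$ has an endpoint in $T=\bigcup_{i\ge j}S_{r_i}$. Summing a geometric series gives $|T|\le2KNr_j^{\alpha-1}$.

Each site of $\partial A$ is an endpoint of an edge leaving $A$. Hence $\sum_A|\partial A|\le4\Delta|T|$ and $\sum_A|C(A)|\le4D|T|$. Finally, $1\le\mathbb E\,\omega_v\le3\sqrt q$. $\square$

### 4.2 Node fathoming rule and valid bounds

**Definition 4.2** (Closed block). *Given $\delta>0$, a block $A$ is closed if $u_A-\ell_A\le4\delta|A|$.*

This property is defined for every block, whether or not the algorithm visits it. It depends on the noise only through $A^+$.

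For a family $\mathcal C$ of disjoint blocks, put

$$
F^{\rm LB}=\sum_{A\in\mathcal C}\ell_A,\qquad F^{\rm UB}=\sum_{A\in\mathcal C}u_A+N-\sum_{A\in\mathcal C}|A^\circ| . \tag{4}
$$

Let $x^{\rm UB}$ equal $\hat x_A$ on each $A\in\mathcal C$, and $0$ elsewhere.

**Theorem 4.1.** *For every realization of the noise and every such family,*

$$
F^{\rm LB}\le F^*\le\max_{y\in O(x^{\rm UB})}F(x^{\rm UB},y)\le F^{\rm UB}. \tag{5}
$$

*Proof.* Since $0\le F_v\le1$,

$$
\sum_{A\in\mathcal C}F_A\ \le\ F\ \le\ \sum_{A\in\mathcal C}F_A+N-\sum_{A\in\mathcal C}|A^\circ| .
$$

If $y\in O(x)$, then Lemma 3.1 and (2) give $F_A(x_A,y_A)\ge\ell_A$. If also $x=x^{\rm UB}$, then Lemma 3.1 and (3) give $F_A(x_A,y_A)\le u_A$. $\square$

**Remark 4.1.** The set $O(x)$ in (5) consists of the exact global minimizers of the whole inner problem, although none of them is computed. By (5), the same bounds enclose the pessimistic optimal value.

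## 5 Split-and-Sandwich Algorithm

Let $\varepsilon,\sigma\in(0,1]$, and let $Z$ denote a standard Gaussian variable. Set

$$
\delta=\frac\varepsilon8,\qquad\gamma=\frac{\sigma\delta^3}{8},\qquad\Lambda=\frac{6K_1}{\delta},\qquad r_j=r_1\lceil3D/\delta\rceil^{\,j-1}.
$$

If $\alpha=1/2$, take

$$
r_1=\lceil(\Lambda/\delta)^2\rceil,\qquad p=\mathbb P\Big(|Z|>\frac{8\Lambda}{\sigma\delta^2}\Big),\qquad J=\Big\lceil\frac2p\ln\frac1\delta\Big\rceil. \tag{6}
$$

If $\alpha<1/2$, take

$$
r_1=\Big\lceil\Big(\frac{16\Lambda}{\sigma\delta^3}\Big)^{2/(1-2\alpha)}\Big\rceil,\qquad J=1. \tag{7}
$$

In both cases $r_1\ge(\Lambda/\delta)^2$. None of these parameters depends on $N$.

**Algorithm 1** Split-and-Sandwich

**Step 0: Initialization.** Set $\mathcal C=\emptyset$. If $N<r_J$, set $\mathcal L=\{V\}$ and give $V$ no children. Otherwise, construct the partitions of Def. 4.1 and set $\mathcal L=\mathcal P_J$.

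**Step 1: Selection.** If $\mathcal L$ is empty, go to Step 4. Otherwise, remove any block $A$ from $\mathcal L$.

**Step 2: Bounding.** Compute $\ell_A$, $u_A$ and $\hat x_A$ by Lemma 3.2.

**Step 3: Fathoming or branching.** If $A$ is closed, add it to $\mathcal C$. Otherwise, add its children, if it has any, to $\mathcal L$. Go to Step 1.

**Step 4: Assembly.** Return $x^{\rm UB}$ and the bounds (4).

### 5.1 Proof of convergence

The probabilistic estimates behind the main theorem are collected in Appendix B.

**Theorem 5.1.** *Let Assumptions 2.1–2.4 hold with $\alpha\le1/2$, and let $\varepsilon,\sigma\in(0,1]$. Then Algorithm 1 has the following properties.*

*(i) Its output always satisfies (5).*

*(ii) $\mathbb E[F^{\rm UB}-F^{\rm LB}]\le\varepsilon N$. Moreover, $\mathbb P(F^{\rm UB}-F^{\rm LB}>\varepsilon N)\le e^{-cN}$, with $c>0$ independent of $N$.*

*(iii) Its expected number of operations is at most*

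$$
N\exp\exp\exp\big(O(\sigma^{-2}\varepsilon^{-6})\big)\quad\text{if }\alpha=\tfrac12,\qquad
N\exp\big((2/(\sigma\varepsilon))^{O(1)}\big)\quad\text{if }\alpha<\tfrac12 .
$$

*Proof.* (i) The final family $\mathcal C$ consists of the maximal closed blocks of the tree. These are disjoint, so Theorem 4.1 applies.

(ii) Let $U$ be the number of sites that lie in no closed block. By (4),

$$
F^{\rm UB}-F^{\rm LB}\le4\delta N+U+\sum_{A\in\mathcal C}|A\setminus A^\circ| .
$$

The last sum vanishes if $N<r_J$. Otherwise, each site counted in it lies in the collar of its own block of $\mathcal P_1$. By Lemma 4.1, the sum is then at most $K_1Nr_1^{-1/2}\le\delta N$. Theorem B.2 gives $\mathbb E\,U\le2\delta N$. The expected gap is therefore at most $7\delta N$.

Each initial block $A$ contributes between $0$ and $2|A|\le6r_J$ to the gap. A single $\xi_v$ affects at most $D$ of these contributions. By the bounded differences inequality [17], the gap exceeds its mean by $\delta N$ with probability at most $\exp(-2\delta^2N/(6Dr_J)^2)$.

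(iii) There are at most $JN$ blocks, each with fewer than $3r_J$ sites. By Lemma 3.2, the expected work is at most $JN(6r_J/\gamma)^{O(r_J)}$. In case (6), we have $J=\exp(O(\sigma^{-2}\varepsilon^{-6}))$ and $\ln r_J=O(J\ln(1/\delta))$. In case (7), we have $r_J=(2/(\sigma\varepsilon))^{O(1)}$. $\square$

## 6 Hardness Results and Examples

We now show that the noise, the exponent $1/2$ and the triple exponential are all needed in Theorem 5.1.

An *$\varepsilon$-estimator* is a randomized Turing machine that returns a number within $\varepsilon N$ of $F^*$ with probability at least $9/10$. The probability includes the noise, whose binary digits the machine reads on demand. Running time means expected running time.

**Theorem 6.1.** *Consider instances satisfying Assumptions 2.1–2.4 with suitable absolute constants $\Delta,n,m,q,L$, a linear outer objective, a multilinear inner objective and $g_v\equiv0$. In each of the following cases there is $\varepsilon_0>0$ such that a polynomial-time $\varepsilon_0$-estimator implies $\Sigma_2^p\subseteq\mathrm{BPP}$:*

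*(a) planar square grids, with $\sigma=0$;*

*(b) three-dimensional grids, with any sufficiently small fixed rational $\sigma>0$;*

*(c) $(\alpha,K)$-fragmentable networks, for any fixed $\alpha\in(1/2,1)$, a suitable $K=K(\alpha)$, and any sufficiently small fixed rational $\sigma>0$.*

*Furthermore:*

*(d) There are $K$ and $\varepsilon_0>0$ with the following property. If $(1/2,K)$-fragmentable networks admit an $\varepsilon_0$-estimator with running time $N^{O(1)}\exp\exp\exp(o(\sigma^{-2}))$ as $\sigma\to0$, then 3-SAT instances of size $k$ can be decided with bounded error in time $\exp(k^{o(1)})$.*

The conclusion of (d) contradicts the randomized exponential time hypothesis. All four parts follow from one reduction. It uses a version of Example 2.1 that withstands the noise.

**Definition 6.1** (Magnet). *Let $Q=\{1,\dots,2^I\}^d$ be a grid, with $d\in\{2,3\}$. A magnet with constants $c_1\ge1$ and $\theta\in(0,1)$ is a bounded-degree network that contains $Q$ and has at most $c_1|Q|$ sites. It has one variable $s_v\in[0,1]$ per site, and two functions $H^0,H^1$. Each is a sum over the sites of bounded, nonnegative, multilinear local terms. We require:*

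*(M1) $|H^0-H^1|\le c_1|Q|^\theta$.*

*(M2) For $b\in\{0,1\}$, almost surely all minimizers of $E^b(s)=H^b(s)+\sigma\sum_{v\in Q}\xi_vs_v$ agree on $Q$. At each $v\in Q$, their common value differs from $b$ with probability at most $1/100$.*

**Lemma 6.1.** *In each of the cases (a)–(c), magnets on networks of the stated class can be constructed in time polynomial in $|Q|$, with $c_1$ and $\theta$ independent of $I$. The same holds in case (d), with a noise level satisfying $\sigma^{-2}=\Theta(\ln(I+1))$.*

*Proof.* See Appendix C. $\square$

*Proof of Theorem 6.1.* Let $\Psi$ be a formula in disjunctive normal form whose variables are divided into existential and universal ones. Deciding whether some existential assignment makes $\Psi$ true for all universal assignments is $\Sigma_2^p$-complete [18]. By padding, assume that $\Psi$ has $k$ variables and $k$ terms, where $k$ is a power of two.

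Take the smallest magnet with

$$
|Q|^{1-\theta}\ge80c_1k^d . \tag{8}
$$

Its size is polynomial in $k$. Divide $Q$ into cubes of side $k$, called cells, and choose a $k\times k$ layer in each cell.

**The instance.** In each layer, site $(i,j)$ receives inner variables $a_{ij}$ and $t_{ij}$, and site $(i,k)$ also receives $o_i$. Every $v\in Q$ receives an inner variable $z_v$. With the conventions $t_{i0}=1$ and $o_0=0$, consider these Boolean rules:

1. $a_{1j}=x_{(1,j)}$ if variable $j$ is existential, and $a_{ij}=a_{i-1,j}$ for all $j$ and all $i>1$;
2. $t_{ij}=1$ exactly when $t_{i,j-1}=1$ and the value $a_{ij}$ of variable $j$ falsifies no literal of term $i$;
3. $o_i=o_{i-1}\vee t_{ik}$;
4. $z_{(k,k)}=o_k$, and $z_u=z_v$ for adjacent sites of the same cell.

When all rules hold in a cell, its $z_v$ all equal the value of $\Psi$ at $(a_{1j})_j$.

Let $P$ be the sum, over all rules in all cells, of the multilinear extension of the indicator that the rule is violated. The magnet variables $s_v$ are also inner variables. Put $\lambda=1/(4k^d)$ and

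$$
F=\sum_{v\in Q}s_v,\qquad f^\xi=P+\lambda\sum_{v\in Q}z_v(1+s_v)+E^1(s).
$$

Thus $\varphi_v=F_v=s_v$ on $Q$, and both vanish elsewhere. Each site carries a bounded number of bounded local terms. Dividing $f^\xi$ by a constant therefore gives Assumption 2.1, and only rescales $\sigma$.

Let $s^b$ minimize $E^b$. By (M2) and Markov's inequality, with probability at least $4/5$,

$$
F(s^0)\le0.1|Q|\quad\text{and}\quad F(s^1)\ge0.9|Q| . \tag{9}
$$

Assume that (9) holds.

**The answer is no.** Fix any $x\in X$. The penalty for a rule $a_{1j}=x_{(1,j)}$ is at least $\min\{x_{(1,j)},1-x_{(1,j)}\}$, and rounding attains this value. The follower can complete the rounded values to an assignment that falsifies $\Psi$, and obey all other rules. This minimizes $P$ and gives $z=0$.

With $s=s^1$, the three summands of $f^\xi$ are then minimized simultaneously. Hence every optimal response minimizes $E^1$, and $F^*\ge0.9|Q|$.

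**The answer is yes.** Let $x$ encode a successful existential assignment in every cell. By multilinearity, the follower has a binary optimal response.

This response violates no rule. Otherwise, resetting the variables $a,t,o,z$ of the offending cell consistently would lower $P$ by at least $1$, and raise the second summand by at most $2\lambda k^d=1/2$. Consequently $z=1$ everywhere, and $s$ minimizes $\lambda F+E^1$.

By (M1) and the optimality of $s^0$ for $E^0$,

$$
\lambda\big(F(s)-F(s^0)\big)\le E^1(s^0)-E^1(s)\le E^0(s^0)-E^0(s)+2c_1|Q|^\theta\le2c_1|Q|^\theta .
$$

By (8) and (9), $F^*\le0.2|Q|$.

**Conclusion.** With $\varepsilon_0=0.3/c_1$, an $\varepsilon_0$-estimator separates the two answers with probability at least $0.7$. Stop it after $100$ times its expected time bound, and sample the Gaussian digits that it reads with negligible error. The success probability remains above $2/3$. This proves (a)–(c).

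In case (d), $I=O(\ln k)$, so $\sigma^{-2}=O(\ln\ln k)$. The assumed running time is then $\exp(k^{o(1)})$. Since 3-SAT reduces in polynomial time to the problem above, (d) follows. $\square$

**Remark 6.1.** The hard instances have noise on every variable of the outer objective, as Theorem 5.1 requires. Their auxiliary inner variables are unperturbed, and we do not claim hardness when these are perturbed too. The networks used for (d) are not claimed to be planar, so a better dependence on $\sigma$ remains possible in the planar case.

## 7 Conclusions

Under Assumptions 2.1–2.4, independent noise of any fixed size makes nonconvex bilevel problems on planar networks approximable, to any fixed error per site, in expected linear time. The follower is exactly optimal, the bounds are valid for every realization, and the bounding problems have sizes independent of the size of the network. Without the noise, the same task is $\Sigma_2^p$-hard. Within this model, and unless $\Sigma_2^p\subseteq\mathrm{BPP}$, the separator exponent $1/2$ is the exact limit of tractability.

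The results concern the perturbed problem, and the worst-case constants are far too large for computation. The certificate of Theorem 4.1, however, is valid for any disjoint blocks and any rigorous method of bounding (LB) and (UB). It can therefore be tried with small blocks. Outer constraints that couple the sites, and inner equality constraints such as flow balances, are not covered and remain to be studied.

## A Solution of the Bounding Problems: Proof of Lemma 3.2

Both $F_A$ and $f_A$ are Lipschitz with constant $L_A=L\sum_{v\in A}\omega_v$. Use the uniform grid on the variables of $A$ with mesh $h$, where

$$
1/h=\lceil5(L^2+1)L_A/\gamma\rceil .
$$

Put $e=\gamma/5$.

**Transfer of responses.** Suppose that $\|x-x'\|_\infty\le h$ and $y\in Y_A(x)$. Then $g_v(x',y)\le Lh$ for $v\in A^\circ$. By Assumption 2.2, rounding $(y-L^2h\mathbf 1)_+$ down gives a grid point $y'\in Y_A(x')$. The values of $F_A$ at $(x,y)$ and $(x',y')$ differ by at most $e$, and so do those of $f_A$.

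By symmetry, $|w_A(x)-w_A(x')|\le e$. Therefore, for every $\beta\ge0$,

$$
y\in O_A^\beta(x)\ \Longrightarrow\ y'\in O_A^{\beta+2e}(x'). \tag{10}
$$

**Computation.** For a grid point $x'$, let $\hat w(x')$ be the minimum of $f_A(x',\cdot)$ over the grid points of $Y_A(x')$. The transfer with $x=x'$ gives $w_A(x')\le\hat w(x')\le w_A(x')+e$.

Let $\hat O(x')$ be the set of grid points of $Y_A(x')$ at which $f_A\le\hat w(x')+\beta_A+2e$. This set contains all grid points of $O_A^{\beta_A+2e}(x')$, and it is contained in $O_A^{\beta_A+3e}(x')$. With $x'$ ranging over the grid, put

$$
\ell_A=\min_{x'}\min_{y\in\hat O(x')}F_A(x',y)-e,\qquad u_A=\min_{x'}\max_{y\in\hat O(x')}F_A(x',y)+e .
$$

Let $\hat x_A$ attain the minimum in $u_A$.

**Verification.** The inclusion $\hat O(x')\subseteq O_A^{\beta_A+3e}(x')$ gives the left inequality of (2). Implication (10) gives the right one. Taking $x=x'=\hat x_A$ in (10) gives the left inequality of (3).

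For the right inequality of (3), take any $x$ and a grid point $x'$ within distance $h$. Apply (10) from $x'$ to $x$. Each point of $\hat O(x')$ is sent to a point of $O_A^{\beta_A+5e}(x)$, and $F_A$ changes by at most $e$. Hence $u_A\le\overline F_A(\beta_A+5e)+2e$.

**Work.** Enumeration takes $O(|A|)(1+1/h)^{(n+m)|A|}$ operations. For integers $k\ge1$, Gaussian moment bounds give $\mathbb E\,L_A^k\le(O(|A|\sqrt k))^k$. Taking $k=(n+m)|A|$ yields the stated estimate. $\square$

Evaluating $F_A$, $f_A$ and $\beta_A$ only to accuracy $e$, with correspondingly larger margins, merely changes the constant $5$. Exact real arithmetic is therefore not essential.

## B Convergence Results

### B.1 Closing one block

**Lemma B.1.** *Let $\phi$ and $\Phi$ be continuous functions of the variables of $A$, with $0\le\Phi\le|A|$, and let $\beta>0$. Define $\ell(t)$ and $u(t)$ by (LB) and (UB), with outer objective $\Phi$ and inner objective $\phi+t\Phi$. Then the set*

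$$
\mathcal T=\{t\in\mathbb R:\ u(t)-\ell(t)>\delta|A|\}
$$

*has Lebesgue measure at most $8\beta/(\delta^2|A|)$.*

*Proof.* By Assumption 2.2, $Y_A(x)$ depends continuously on $x$. The sets of $\beta$-optimal responses therefore have a closed graph. Hence $\ell$ is lower semicontinuous, $u$ is upper semicontinuous, and $\mathcal T$ is measurable.

Let $t<t'$ and fix $x$. Let $y$ be $\beta$-optimal at $t$, and let $y'$ be $\beta$-optimal at $t'$. Suppressing $x$, we have

$$
\phi(y)+t\Phi(y)\le\phi(y')+t\Phi(y')+\beta,\qquad
\phi(y')+t'\Phi(y')\le\phi(y)+t'\Phi(y)+\beta .
$$

Adding these gives $\Phi(y')\le\Phi(y)+2\beta/(t'-t)$. Maximize over $y'$, minimize over $y$, and take the infimum over $x$. The result is

$$
u(t')\le\ell(t)+\frac{2\beta}{t'-t}. \tag{11}
$$

Put $\tau=4\beta/(\delta|A|)$. If $t'\in\mathcal T$ and $t'-t\ge\tau$, then (11) gives $\ell(t')<\ell(t)-\delta|A|/2$. On $\mathcal T$ we also have $0\le\ell<(1-\delta)|A|$. Each set $s+\tau\mathbb Z$ therefore contains fewer than $2/\delta$ points of $\mathcal T$. Integrating over $s\in[0,\tau)$ bounds the measure by $2\tau/\delta$. $\square$

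Inequality (11) holds after the leader has optimized. This is why no union bound over the leader's decisions is needed.

**Theorem B.1.** *Let $W\subseteq A^\circ\setminus C(A)$ be a deterministic set with $|A^\circ\setminus W|\le2\delta|A|$. Conditionally on $(\xi_v)_{v\notin W}$, the probability that $A$ is not closed is at most*

$$
\mathbb P\left(|Z|\le\frac{4(\beta_A+\gamma)}{\sigma\delta^2\sqrt{|A|}}\right), \tag{12}
$$

*where $\beta_A$ is fixed by the conditioning.*

*Proof.* Put $\beta=\beta_A+\gamma$ and $\Phi=\sum_{v\in W}F_v$. Let $\ell$ and $u$ be the values of (LB) and (UB) with inner objective $f_A$ and outer objective $\Phi$. Since $0\le F_A-\Phi\le2\delta|A|$, Lemma 3.2 gives

$$
u_A-\ell_A\le u-\ell+2\delta|A|+2\gamma\le u-\ell+3\delta|A| .
$$

So $A$ is closed unless $u-\ell>\delta|A|$.

Let $c=(c_v)_{v\in W}$, so that $|c|\le\sqrt{|A|}$. If $c=0$, then $\Phi$ does not depend on $y$, and $u=\ell$. Otherwise, write

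$$
(\xi_v)_{v\in W}=Z\,\frac{c}{|c|}+\xi^\perp ,
$$

where $Z$ is standard Gaussian and independent of $\xi^\perp$. Condition on $\xi^\perp$ as well. By Assumption 2.3, up to a term independent of $y$,

$$
f_A=\phi+t\Phi,\qquad t=\sigma Z/|c| ,
$$

where $\phi$ is now fixed.

By Lemma B.1, the values of $Z$ for which $u-\ell>\delta|A|$ form a set of Lebesgue measure at most $8\beta/(\sigma\delta^2\sqrt{|A|})$. Among sets of a given Lebesgue measure, the centred interval has the largest Gaussian measure. This gives (12). $\square$

### B.2 Covering the network

When $\alpha=1/2$, the bound (12) is close to one. It is nevertheless bounded away from one, uniformly in the scale, for most blocks. Each level of the tree then offers a fresh chance of closing.

**Theorem B.2.** *Under the assumptions of Theorem 5.1, the expected number of sites that lie in no closed block of the tree is at most $2\delta N$.*

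*Proof.* Suppose first that $N<r_J$. Then $A=V$ has an empty collar, so $\beta_A=0$. Take $W=V$. By (12), $V$ fails to close with probability at most $\mathbb P(|Z|\le\delta/2)\le\delta$.

Now let $N\ge r_J$. Call $A\in\mathcal P_j$ *thin* if $\beta_A\le\Lambda r_j^\alpha$, and *thick* otherwise. By Markov's inequality and Lemma 4.1, the expected number of sites in thick blocks of level $j$ is at most

$$
3r_j\,\frac{K_1Nr_j^{\alpha-1}}{\Lambda r_j^\alpha}=\frac{\delta N}{2}. \tag{13}
$$

Fix a site, and let $A_1\subseteq\dots\subseteq A_J$ be the blocks containing it. With $A_0^+=\emptyset$, define the deterministic sets

$$
W_j=A_j^\circ\setminus\big(C(A_j)\cup A_{j-1}^+\big).
$$

Whether $A_j$ is thin is determined by the noise outside $W_j$. If it is thin, then

$$
|C(A_j)|\le\beta_{A_j}\le\Lambda\sqrt{r_j}\le\delta r_j .
$$

For $j>1$ we also have $|A_{j-1}^+|\le3Dr_{j-1}\le\delta r_j$. Hence Theorem B.1 applies to a thin $A_j$ with $W=W_j$. Given the noise outside $W_j$, a thin $A_j$ fails to close with probability at most

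$$
\mathbb P\left(|Z|\le\frac{8\Lambda\,r_j^{\alpha-1/2}}{\sigma\delta^2}\right). \tag{14}
$$

**The case $\alpha<1/2$.** Here $J=1$, and (7) makes (14) at most $\delta$. Together with (13), this proves the claim.

**The case $\alpha=1/2$.** Here (14) equals $1-p$. Define

$$
M_j=\begin{cases}0&\text{if }A_j\text{ is closed},\\ (1-p)^{-1}&\text{if }A_j\text{ is thin and not closed},\\ 1&\text{if }A_j\text{ is thick and not closed}.\end{cases}
$$

Given the noise outside $W_j$, the expectation of $M_j$ is at most $1$. The variables $M_1,\dots,M_{j-1}$ depend only on the noise in $A_{j-1}^+$, which is disjoint from $W_j$. By induction, $\mathbb E[M_1\cdots M_J]\le1$.

It follows that the event that no $A_j$ is closed, while at least $J/2$ of them are thin, has probability at most $(1-p)^{J/2}\le\delta$. By (13) and Markov's inequality, the expected number of sites with more than $J/2$ thick blocks is at most $\delta N$. Adding the two contributions proves the claim. $\square$

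## C Construction of the Magnets: Proof of Lemma 6.1

Every minimizer of a multilinear function on a unit cube is a convex combination of binary minimizers. If $\sigma>0$, two binary points that differ on $Q$ almost surely have different values of $E^b$. This gives the uniqueness in (M2), and it suffices to study binary minimizers.

### C.1 Grids: cases (a) and (b)

The network is $Q$ itself. Let $H^b=\sum_{uv}\chi(s_u,s_v)$, where the sum is over the edges of $\mathbb Z^d$ that meet $Q$, and $s=b$ outside $Q$. Then (M1) holds with $c_1=2d$ and $\theta=1-1/d$. If $\sigma=0$, the only minimizer is $s\equiv b$. This proves case (a).

For $d=3$ and $\sigma>0$, the binary minimizer is the ground state of the random-field Ising model. We use the following theorem of Imbrie [19]; see also Ding and Zhuang [20].

> For every $\eta>0$ there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and every cube of $\mathbb Z^3$ centred at a site $v$, the ground state with boundary value $1$ has $s_v=0$ with probability at most $\eta$.

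Take $\eta=1/100$. Given $v\in Q$, choose a cube $Q'\supseteq Q$ centred at $v$. Let $s$ and $s'$ be the ground states on $Q$ and $Q'$, each extended by $1$. The energy $E$ on $Q'$ is submodular:

$$
E(s\vee s')+E(s\wedge s')\le E(s)+E(s') .
$$

Since $E(s\wedge s')\ge E(s')$, we get $E(s\vee s')\le E(s)$. The point $s\vee s'$ equals $1$ outside $Q$, so uniqueness gives $s\ge s'$. Thus $\mathbb P(s_v=0)\le1/100$. The symmetry $(s,\xi)\mapsto(1-s,-\xi)$ handles $b=0$. This proves case (b).

### C.2 Pyramids: cases (c) and (d)

Let $d=2$ and $1/2\le\alpha<1$. In case (c), we may decrease $\alpha$ slightly and assume that it is rational. The construction resembles a fat-tree [21].

We use explicit expanders [22]. There is a rational $h_0\in(0,1]$ such that, on every square number of vertices, one can construct a graph of degree at most $8$ with the following property: each set $S$ of at most half the vertices has at least $h_0|S|$ outgoing edges.

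**The network.** Put $n_j=\lceil2^{\alpha j}\rceil^2$, so that $4^{\alpha j}\le n_j\le4\cdot4^{\alpha j}$. The clusters of level $0$ are the single sites of $Q$. For each dyadic square of side $2^j$ in $Q$, with $1\le j\le I$, add a cluster of $n_j$ new sites forming an expander. Inclusion of squares arranges the clusters in a tree with four children per internal node. Join the sites of each non-root cluster to distinct sites of its parent.

The degrees are bounded. Since $\sum_j4^{-j}n_j<\infty$, there are $O(|Q|)$ sites.

For $0\le j\le I$, delete all clusters above level $j$, together with the last row and column of each dyadic square of side $2^j$. This deletes

$$
O\big(|Q|(4^{(\alpha-1)j}+2^{-j})\big)=O\big(|Q|\,4^{(\alpha-1)j}\big)
$$

sites and leaves components of $O(4^j)$ sites. For a given $r$, choose $4^j$ to be a suitably small constant multiple of $r$. For bounded $r$ delete everything, and for $r\ge N$ delete nothing. The network is thus $(\alpha,K)$-fragmentable, with explicit separators and $K=K(\alpha)$.

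**The energy.** Put $\kappa=h_0/6$. Let $H^b$ be the sum of

- $\chi(s_u,s_v)$ over the edges inside clusters;
- $\kappa\chi(s_u,s_v)$ over the edges joining a cluster to its parent;
- $\kappa\chi(s_v,b)$ over the sites of the root cluster.

The grid edges of $Q$ do not enter $H^b$. Since $|H^0-H^1|\le\kappa n_I$, property (M1) holds with $\theta=\alpha$.

A site outside $Q$ carries no noise and occurs in at most five terms of weight $\kappa$. Suppose a cluster had a nonempty minority set $S$. Flipping $S$ would lower the energy by at least $(h_0-5\kappa)|S|>0$. Binary minimizers are therefore constant on each cluster.

The problem thus reduces to one on the tree. A cluster of level $j$ pays $\kappa n_j$ for disagreeing with its parent, and the parent of the root has the value $b$.

**Property (M2).** For a cluster $u$, let $\psi_u$ be the least energy of its subtree when $u$ has value $1$, minus the least energy when it has value $0$. At level $0$, we have $\psi_v=\sigma\xi_v$. At level $j\ge1$,

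$$
\psi_u=\sum_{u'\text{ child of }u}\max\big\{-\kappa n_{j-1},\ \min\{\psi_{u'},\kappa n_{j-1}\}\big\}.
$$

The four summands are independent and symmetric. Truncating a symmetric variable $\psi$ in this way does not increase $\mathbb E\,e^{t\psi}=\mathbb E\cosh(t\psi)$. By induction, at level $j$,

$$
\mathbb E\,e^{t\psi_u}\le\exp\big(t^2\sigma^24^j/2\big)\qquad\text{for all }t\in\mathbb R.
$$

In a minimizer, $u$ can disagree with its parent only if $|\psi_u|\ge\kappa n_j$. Apply the Chernoff bound, and sum along the path from $v\in Q$ to the root:

$$
\mathbb P(s_v\ne b)\le2\sum_{j=0}^{I}\exp\left(-\frac{\kappa^2\,4^{(2\alpha-1)j}}{2\sigma^2}\right). \tag{15}
$$

If $\alpha>1/2$, the infinite series converges and tends to zero with $\sigma$. So (15) is at most $1/100$ for all small $\sigma$, uniformly in $I$. This proves case (c).

If $\alpha=1/2$, the right side of (15) equals $2(I+1)\exp(-\kappa^2/(2\sigma^2))$. This is at most $1/100$ as soon as

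$$
\sigma^{-2}\ge2\kappa^{-2}\ln\big(200(I+1)\big).
$$

Taking $1/\sigma$ to be the least integer with this property proves case (d). $\square$
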